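\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[a4paper,total={160mm,240mm}]{geometry}
\usepackage{url,hyperref}

\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\providecommand{\keywords}[1]{\textbf{Keywords.} #1}
\providecommand{\MSC}[1]{\textbf{MSC 2020.} #1}

\newcommand{\F}{\mathbb{F}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\PG}{\mathrm{PG}}

\begin{document}

\title{A sharp generalized antiGriesmer bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the generalized antiGriesmer bound to a necessary and sufficient condition. For every prime power $q$ and all $1\le r<k$, we determine the pairs $(n,\delta)$ for which there is a full-length linear $[n,k]_q$ code, with repeated columns allowed, whose maximum $r$-dimensional subcode support weight $\delta_r$ equals $\delta$. Every such pair is realized by a subcode of a direct sum of simplex codes. As a consequence, we find exactly when the generalized antiGriesmer bound is attained; for fixed $q$ and $r$, this requires $k=O(\log^2\delta)$. The proof rests on a bound for the dimension lost in passing to a residual code. It also gives the inequality $n-k\ge(q-1)\sum_{r=1}^k(n-\delta_r)$ for full-length codes, and we classify the codes with equality. Finally, taking complements refines the generalized Griesmer bound in terms of the rank of the complementary multiset.
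\end{abstract}

\noindent\keywords{linear anticode; generalized antiGriesmer bound; generalized Griesmer bound; subcode support weight; residual code; simplex code}

\medskip
\noindent\MSC{94B05; 94B65; 51E20}

\section{Introduction}\label{sec:introduction}

Let $\F_q$ be the finite field of order $q$. By an $[n,k]_q$ code we mean a subspace of $\F_q^n$ of dimension $k$, and such a code has \textit{full length} if none of its coordinates vanishes identically. We put $v_i=(q^i-1)/(q-1)$ for $i\ge0$, and $x_+=\max\{x,0\}$.

The bound of Griesmer \cite{Griesmer1960} and of Solomon and Stiffler \cite{SolomonStiffler1965} estimates the length of a linear code from below in terms of its dimension and minimum distance. It was extended to the generalized Hamming weights of Wei \cite{Wei1991} in \cite{HKY1992,HKLY1995}. The opposite problem concerns the linear anticodes of Farrell \cite{Farrell1970}: how long can a full-length code be if all of its weights are small? More generally, one prescribes the largest support size $\delta_r$ of an $r$-dimensional subcode; see Nogin \cite{Nogin1999}. The \textit{generalized antiGriesmer bound} asserts that a full-length $[n,k]_q$ code satisfies
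\begin{equation}\label{eq:antigriesmer}
n\le\delta_r+\sum_{i=1}^{k-r}\left\lfloor\frac{\delta_r}{q^iv_r}\right\rfloor.
\end{equation}
For $r=1$, Chen and Xie \cite[Theorem~2.2]{ChenXie2025} obtained it for projective codes with $n<q^{k-1}$, and Zhang, Chen, Lin, and Liu \cite[Theorem~1.1]{ZCLL2026} for all full-length codes. For arbitrary $r$, the projective case is due to Xie, Chen, Ding, and Li \cite{XCDL2026}. Deng \cite[Theorems~3.3 and 4.3]{Deng2026} proved \eqref{eq:antigriesmer} in general and showed that it is equivalent to the generalized Griesmer bound. Later work has concentrated on the codes that attain the two bounds for $r=1$. Zhang \cite{Zhang2026} and Deng and Zhang \cite{DengZhang2026} proved Ward's divisibility conjecture, and Zhang and Liang \cite[Theorem~2]{ZhangLiang2026} determined the divisibility defects that occur for Griesmer and antiGriesmer codes.

The right-hand side of \eqref{eq:antigriesmer} never decreases with $k$. However, a large dimension forces large weights, the simplest instance being the inequality $\delta_1\ge k$. Maki and Tracey \cite{MakiTracey1971} described binary codes with $\delta_1=k$ and $k\le n\le k+\lfloor k/2\rfloor$. The codes with $\delta_1=k$ have since been classified; see Ravagnani \cite{Ravagnani2016} for $q>2$ and the account of Horlemann and Ravi \cite[Section~1]{HorlemannRavi2026}. For larger $\delta_1$, the closest result known to us is a bound of Crowston, Gutin, Jones, Kim, and Ruzsa \cite[Corollary~6]{CGJKR2010} on systems of linear equations over $\F_2$. For a binary projective code, it gives
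\begin{equation}\label{eq:cgjkr}
2\delta_1-n\ge1+\left\lfloor\frac{k}{\log_2(n+2)}\right\rfloor.
\end{equation}

Our aim is to replace \eqref{eq:antigriesmer} by a bound that is attained for all parameters. Write $a_q(j,y)=\sum_{i=0}^{j-1}\lfloor y/q^i\rfloor$. Let $1\le r<k$ and $n\ge\delta\ge1$, and put $t=n-\delta$. We prove in Theorem~\ref{thm:exact} that a full-length $[n,k]_q$ code with $\delta_r=\delta$ exists if and only if some integer $y\ge0$ satisfies
\begin{gather*}
qv_ry\le\delta,\qquad t\le a_q(k-r,y),\\
n-k\ge(q-1)rt+q(v_r-r)y+(q-1)\sum_{j=1}^{k-r}\bigl(t-a_q(j,y)\bigr)_+.
\end{gather*}
The first two conditions have a common solution precisely when \eqref{eq:antigriesmer} holds, and the third is the improvement. For example, a full-length binary code of dimension $40$ and maximum weight $64$ has length at most $127$ by \eqref{eq:antigriesmer}, whereas the true maximum is $116$. The criterion also shows that \eqref{eq:antigriesmer} is attained if and only if $k$ is at most an explicit weighted digit sum, which is $O(\log^2\delta)$ for fixed $q$ and $r$. Repeated columns are allowed in these statements. We show that the maximum length $n$ is also attained by a projective code if $n+(q-1)\binom n2<v_{k+1}$, but we do not determine the projective maximum outside this range.

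As in \cite[Section~3]{ZCLL2026} and \cite[Section~5.2]{Deng2026}, we pass repeatedly to the residual code of a word of maximum weight. Deng points out that the dimension may drop by more than one in this step. The new ingredient is that it drops by at most $q\delta_1-(q-1)n$. It follows that every full-length $[n,k]_q$ code satisfies
\begin{equation}\label{eq:redundancy}
n-k\ge(q-1)\sum_{r=1}^k(n-\delta_r),
\end{equation}
and that some subcode of a direct sum of simplex codes has the same length and dimension and no larger value of any $\delta_r$. The matching constructions come from sums of projective subspaces. These go back to Solomon and Stiffler \cite{SolomonStiffler1965} and are the canonical minihypers of Kurz, Landjev, and Rousseva \cite[Section~3]{KLR2026}.

Section~\ref{sec:preliminaries} contains the notation and an arithmetic lemma. Section~\ref{sec:residual} bounds the loss of dimension and reduces the problem to direct sums of simplex codes. The sharp bound and its consequences are derived in Section~\ref{sec:exact}, and the codes with equality in \eqref{eq:redundancy} are classified in Section~\ref{sec:equality}. In Section~\ref{sec:complement}, we refine the generalized Griesmer bound by means of one further parameter, the rank of the complementary multiset.

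\section{Preliminaries and notation}\label{sec:preliminaries}

All codes are linear, and our notation mostly follows \cite{Deng2026}. The support and the weight of a word $c$ are denoted by $\supp(c)$ and $\wt(c)$. The support $\supp(A)$ of a subcode $A$ is the union of the supports of its words. For an $[n,k]_q$ code $C$ and $1\le r\le k$, the smallest and the largest support sizes of the $r$-dimensional subcodes are $d_r(C)$ and $\delta_r(C)$. Two codes are \textit{equivalent} if they differ by a permutation and a scaling of the coordinates. An \textit{information set} of $A$ is a set $I$ of coordinates such that the restriction $A\to\F_q^I$ is bijective. We often use that each coordinate in $\supp(A)$ is nonzero on a proportion $(q-1)/q$ of the words of any coset of $A$.

Let $C$ have full length. For $r\ge0$, let $t_r(C)$ be the least number of coordinates on which $r$ codewords, not necessarily independent, vanish simultaneously. Then
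\[
t_0(C)=n,\qquad t_r(C)=n-\delta_r(C)\quad(1\le r\le k),\qquad t_r(C)=0\quad(r\ge k).
\]
The function $t_r$ is additive on direct sums, and $t_r(C')\ge t_r(C)$ for every full-length subcode $C'$ of $C$. The \textit{excess} of $C$ is
\[
e(C)=q\delta_1(C)-(q-1)n=n-q\,t_1(C).
\]
The same quantity is used in \cite[Section~2.2]{ZhangLiang2026} to bound point multiplicities. We regard the zero code as a full-length code with $n=k=\delta_1=0$.

For $c\in C$, let $\pi_c$ be the map on $C$ that deletes the coordinates in $\supp(c)$. Its image is the \textit{residual code} $\Res(C,c)$, a full-length code of length $n-\wt(c)$. By taking $c$ together with preimages of $r$ words of the residual code, we see that
\begin{equation}\label{eq:residual-t}
t_{r+1}(C)\le t_r\bigl(\Res(C,c)\bigr)\qquad(r\ge0).
\end{equation}

The columns of a generator matrix of $C$ form a spanning multiset $\mathcal{M}_C$ of points of $\PG(k-1,q)$, and every spanning multiset arises in this way; see \cite{DodunekovSimonis1998}. The code is \textit{projective} if no point is repeated. The \textit{simplex code} $S_u$ is the $[v_u,u]_q$ code in which each point of $\PG(u-1,q)$ occurs once. With the convention $v_i=0$ for $i<0$, we have $t_r(S_u)=v_{u-r}$ for all $r\ge0$. Moreover,
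\begin{equation}\label{eq:v-identities}
v_u-qv_{u-1}=1,\qquad(q-1)\sum_{j=0}^{u-1}v_j=v_u-u\qquad(u\ge1).
\end{equation}

For an integer $x\ge0$ and $1\le r\le k$, put
\[
g_q^{(r)}(k,x)=x+\sum_{i=1}^{k-r}\left\lceil\frac{x}{q^iv_r}\right\rceil,\qquad
a_q^{(r)}(k,x)=x+\sum_{i=1}^{k-r}\left\lfloor\frac{x}{q^iv_r}\right\rfloor,
\]
so that $a_q(k,x)=a_q^{(1)}(k,x)$. These functions are strictly increasing in $x$ and nondecreasing in $k$. A full-length code with $n=g_q^{(r)}(k,d_r)$ is an \textit{$r$-th generalized Griesmer code}, and one with $n=a_q^{(r)}(k,\delta_r)$ is an \textit{$r$-th generalized antiGriesmer code}. Since $\lfloor\lfloor x/a\rfloor/b\rfloor=\lfloor x/(ab)\rfloor$ for positive integers $a$ and $b$, we have
\begin{equation}\label{eq:a-split}
a_q^{(r)}(k,x)=x+a_q\left(k-r,\left\lfloor\frac{x}{qv_r}\right\rfloor\right)\qquad(r<k).
\end{equation}

With a sequence of integers $(n_j)_{j\ge0}$ we always associate the differences
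\[
y_j=n_j-n_{j+1}\quad(j\ge0),\qquad f_u=y_{u-1}-qy_u\quad(u\ge1).
\]
For positive integers $n$ and $k$, we call the sequence \textit{$(n,k)$-admissible} if
\begin{itemize}
\item[(A1)] $n_0=n$, and $n_j=0$ for all $j\ge k$;
\item[(A2)] $y_j\ge qy_{j+1}$ for all $j\ge0$;
\item[(A3)] $(q-1)\sum_{j\ge1}n_j\le n-k$.
\end{itemize}
By (A1) and (A2), the numbers $f_u$, $y_j$ and $n_j$ are then nonnegative. The next lemma will allow us to read $f_u$ as a number of summands $S_u$.

\begin{lemma}\label{lem:arithmetic}
If $(n_j)$ satisfies \textup{(A1)}, then $f_u=0$ for $u>k$, and
\[
n_j=\sum_{u=1}^kf_uv_{u-j}\quad(j\ge0),\qquad\sum_{u=1}^kf_u=n-qn_1,\qquad\sum_{u=1}^kuf_u=n-(q-1)\sum_{j\ge1}n_j.
\]
\end{lemma}

\begin{proof}
We have $y_j=0$ for $j\ge k$, so $f_u=0$ for $u>k$. Telescoping gives $y_i=\sum_{u>i}q^{u-1-i}f_u$, and summing over $i\ge j$ gives the formula for $n_j$. The other two formulas follow from this one and \eqref{eq:v-identities}.
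\end{proof}

\section{The residual argument}\label{sec:residual}

We start with a single residual step. The first inequality below and the count that proves it are known; see \cite[Lemma~5.5]{Deng2026} and also \cite[Lemma~3.3]{ZCLL2026}. The second is obtained by averaging that count over a complement of the kernel.

\begin{lemma}\label{lem:kernel}
Let $C$ be a nonzero full-length $[n,k]_q$ code, and let $c\in C$ have weight $\delta=\delta_1(C)$. Put $R=\Res(C,c)$ and $K=\ker\pi_c$. Then
\[
q\,\delta_1(R)\le\delta,\qquad\dim K\le e(C).
\]
\end{lemma}

\begin{proof}
Put $E=\supp(c)$. After scaling the coordinates, we may assume that $c_j=1$ for $j\in E$. For $b\in C$ and $\alpha\in\F_q$, let $N_\alpha(b)$ be the number of $j\in E$ with $b_j=\alpha$. The codeword $b-\alpha c$ has weight $\wt(\pi_c(b))+\delta-N_\alpha(b)$, which is at most $\delta$. Hence
\begin{equation}\label{eq:count}
N_\alpha(b)\ge\wt(\pi_c(b)).
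\end{equation}
Summing over all $\alpha$ proves the first inequality.

The words of $K$ are supported in $E$. Choose an information set $I\subseteq E$ of $K$, and let $D$ be the subcode of all words of $C$ that vanish on $I$. Then $C=K\oplus D$, so $\pi_c$ maps $D$ bijectively onto $R$. We sum \eqref{eq:count} over $\alpha\ne0$ and average over $b\in D$. As $D$ vanishes on $I$ and $R$ has full length $n-\delta$, we obtain
\begin{equation}\label{eq:average}
\frac{q-1}{q}\bigl(\delta-|I|\bigr)\ge\frac1{|D|}\sum_{b\in D}\sum_{\alpha\ne0}N_\alpha(b)\ge\frac{q-1}{|D|}\sum_{b\in D}\wt(\pi_c(b))=\frac{(q-1)^2}{q}(n-\delta).
\end{equation}
Therefore $\dim K=|I|\le\delta-(q-1)(n-\delta)=e(C)$.
\end{proof}

Iterating the lemma produces an admissible sequence, and every admissible sequence comes from simplex codes.

\begin{theorem}\label{thm:domination}
Let $n$ and $k$ be positive integers.
\begin{enumerate}
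\item For every full-length $[n,k]_q$ code $C$, there is an $(n,k)$-admissible sequence $(n_j)$ such that $t_1(C)=n_1$ and $t_r(C)\le n_r$ for all $r\ge0$.
\item Let $(n_j)$ be $(n,k)$-admissible, and let $S$ be the direct sum of $f_u$ copies of $S_u$ for $1\le u\le k$. Then $S$ has a full-length $[n,k]_q$ subcode $C$ such that $t_r(C)=t_r(S)=n_r$ for all $r\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, put $C_0=C$. If $C_j\ne0$, let $C_{j+1}$ be the residual code of $C_j$ with respect to a word of maximum weight, and otherwise let $C_{j+1}=0$. Let $n_j$ be the length of $C_j$. The dimension decreases at every step until it reaches zero, so (A1) holds. Since $y_j=\delta_1(C_j)$, the first inequality of Lemma~\ref{lem:kernel} gives (A2). Since $e(C_j)=n_j-qn_{j+1}$, the second gives
\[
k=\sum_{j\ge0}(\dim C_j-\dim C_{j+1})\le\sum_{j\ge0}(n_j-qn_{j+1})=n-(q-1)\sum_{j\ge1}n_j,
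\]
which is (A3). Clearly $t_1(C)=n_1$, and repeated use of \eqref{eq:residual-t} shows that $t_r(C)\le t_0(C_r)=n_r$.

For the second part, write $S=S_{u_1}\oplus\cdots\oplus S_{u_m}$ with $k\ge u_1\ge\cdots\ge u_m$. By Lemma~\ref{lem:arithmetic} and (A3), the code $S$ has length $n$ and dimension at least $k$, and $t_r(S)=\sum_iv_{u_i-r}=n_r$. Let $G_i$ be a generator matrix of $S_{u_i}$ followed by $u_1-u_i$ zero rows. The row space $B$ of $(G_1|\cdots|G_m)$ is a full-length subcode of $S$ of dimension $u_1$. For $r\le u_1$, the first $r$ rows vanish simultaneously on exactly $v_{u_i-r}$ columns of $G_i$. Hence $t_r(B)\le n_r$, and this also holds for $r>u_1$, where $t_r(B)=0$. Choose a code $C$ of dimension $k$ with $B\le C\le S$. Then $C$ has full length, and $n_r=t_r(S)\le t_r(C)\le t_r(B)\le n_r$.
\end{proof}

Thus, subcodes of direct sums of simplex codes realize every vector $(\delta_1,\ldots,\delta_k)$ that is componentwise minimal among the full-length $[n,k]_q$ codes. We record two inequalities that involve no rounding.

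\begin{corollary}\label{cor:redundancy}
Every full-length $[n,k]_q$ code $C$ with $k\ge1$ satisfies \eqref{eq:redundancy}. Moreover, its excess $e=q\delta_1-(q-1)n$ is positive, and
\begin{equation}\label{eq:logarithmic}
k\le e\log_q\left(1+\frac{(q-1)n}{e}\right).
\end{equation}
\end{corollary}

\begin{proof}
Let $(n_j)$ be the sequence of Theorem~\ref{thm:domination}(1). Then \eqref{eq:redundancy} follows from (A3) and $t_r(C)\le n_r$. By Lemma~\ref{lem:arithmetic}, we have $\sum_uf_u=e$ and $\sum_uuf_u\ge k$, so $e>0$. Convexity now gives $(q-1)n+e=\sum_uf_uq^u\ge e\,q^{k/e}$.
\end{proof}

\begin{remark}
Equality holds in \eqref{eq:logarithmic} for the direct sum of $e$ copies of one simplex code. If $q$ is fixed and the rate $k/n$ is bounded away from zero, then \eqref{eq:logarithmic} shows that $e$ is at least a constant multiple of $n$. In this range, \eqref{eq:cgjkr} gives the order $n/\log n$, while \eqref{eq:antigriesmer} does not exclude $e=1$. On the other hand, the result of \cite{CGJKR2010} also covers cosets of codes, which we do not consider.
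\end{remark}

\section{The sharp bound}\label{sec:exact}

We now prescribe a single support weight $\delta_r$. Once $n_r$ and $y_r$ are given, all later terms of an admissible sequence and all earlier terms other than $n_0$ can be minimized simultaneously. This leads to the main result.

\begin{theorem}\label{thm:exact}
Let $1\le r<k$ and $n\ge\delta\ge1$ be integers, and put $t=n-\delta$. A full-length $[n,k]_q$ code with $\delta_r=\delta$ exists if and only if there is an integer $y\ge0$ such that
\begin{gather}
qv_ry\le\delta,\qquad t\le a_q(k-r,y),\label{eq:old}\\
n-k\ge(q-1)rt+q(v_r-r)y+(q-1)\sum_{j=1}^{k-r}\bigl(t-a_q(j,y)\bigr)_+.\label{eq:new}
\end{gather}
In this case, the code can be chosen as a subcode of a direct sum of simplex codes.
\end{theorem}

\begin{proof}
For an integer $y\ge0$, define a sequence $(n_j^*)$ by
\begin{equation}\label{eq:extremal}
n_0^*=n,\qquad n_{r-j}^*=t+qv_jy\quad(0\le j<r),\qquad n_{r+j}^*=\bigl(t-a_q(j,y)\bigr)_+\quad(j\ge1).
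\end{equation}
By \eqref{eq:v-identities}, the right-hand side of \eqref{eq:new} equals $(q-1)\sum_{j=1}^kn_j^*$.

Suppose that the code exists. Let $(n_j)$ be the sequence of Theorem~\ref{thm:domination}(1), so that $n_r\ge t$, and take $y=y_r$. By (A2), we have $y_{r-i}\ge q^iy$ for $0\le i\le r$ and $y_{r+i}\le\lfloor y/q^i\rfloor$ for $i\ge0$. Summation gives
\[
n_{r-j}\ge t+qv_jy\quad(0\le j\le r),\qquad n_{r+j}\ge t-a_q(j,y)\quad(j\ge1).
\]
Since $n_0=n$ and $n_k=0$, the choices $j=r$ in the first inequality and $j=k-r$ in the second yield \eqref{eq:old}. As all $n_j$ are nonnegative, we also have $n_j\ge n_j^*$ for every $j$. Hence (A3) implies \eqref{eq:new}.

Conversely, let $y$ satisfy \eqref{eq:old} and \eqref{eq:new}. If $y>t$, we may replace $y$ by $t$: this preserves \eqref{eq:old}, the sum in \eqref{eq:new} remains zero, and $v_r\ge r$. So assume that $y\le t$. We show that $(n_j^*)$ is $(n,k)$-admissible. Condition (A1) follows from the second inequality in \eqref{eq:old}, and then (A3) is \eqref{eq:new}. The differences $y_j^*=n_j^*-n_{j+1}^*$ are
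\begin{equation}\label{eq:differences}
\begin{gathered}
y_0^*=\delta-qv_{r-1}y,\qquad y_j^*=q^{r-j}y\quad(1\le j\le r),\\
y_{r+i}^*=\min\bigl\{n_{r+i}^*,\lfloor y/q^i\rfloor\bigr\}\quad(i\ge0).
\end{gathered}
\end{equation}
Thus $y_0^*-qy_1^*=\delta-qv_ry\ge0$, and $y_j^*=qy_{j+1}^*$ for $1\le j<r$. Let $i\ge0$. If $n_{r+i+1}^*=0$, then $y_{r+i+1}^*=0\le y_{r+i}^*$. Otherwise,
\[
y_{r+i}^*=\lfloor y/q^i\rfloor\ge q\lfloor y/q^{i+1}\rfloor\ge qy_{r+i+1}^*.
\]
This proves (A2). Theorem~\ref{thm:domination}(2) now provides a full-length $[n,k]_q$ code with $t_r=n_r^*=t$, that is, with $\delta_r=\delta$.
\end{proof}

By \eqref{eq:a-split}, the system \eqref{eq:old} is solvable if and only if $n\le a_q^{(r)}(k,\delta)$. Hence Theorem~\ref{thm:exact} contains the generalized antiGriesmer bound. Condition \eqref{eq:new} can be rewritten as
\begin{equation}\label{eq:new-rewritten}
\delta-k\ge\bigl((q-1)r-1\bigr)t+q(v_r-r)y+(q-1)\sum_{j=1}^{k-r}\bigl(t-a_q(j,y)\bigr)_+.
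\end{equation}
The right-hand side is nonnegative, is nondecreasing in $t$, and vanishes for $t=y=0$. So full-length codes of dimension $k$ with $\delta_r=\delta$ exist if and only if $\delta\ge k$, and their lengths then fill an interval
\[
\delta\le n\le A_q^{(r)}(k,\delta).
\]
Here $A_q^{(r)}(k,\delta)-\delta$ is the largest $t$ for which \eqref{eq:old} and \eqref{eq:new-rewritten} have a common solution $y\ge0$. For $r=1$, the variable $y$ can be eliminated.

\begin{corollary}\label{cor:diameter}
If $\delta\ge k\ge2$, then
\[
A_q^{(1)}(k,\delta)=\min\left\{a_q(k,\delta),\ \min_{\substack{1\le h\le k\\(q-1)h\ge2}}\left\lfloor\frac{(q-1)\sum_{j=1}^ha_q(j,\delta)-k}{(q-1)h-1}\right\rfloor\right\}.
\]
\end{corollary}

\begin{proof}
For $r=1$, the right-hand side of \eqref{eq:new} is nonincreasing in $y$, so it suffices to test $y=\lfloor\delta/q\rfloor$. Then $t-a_q(j,y)=n-a_q(j+1,\delta)$ by \eqref{eq:a-split}, and the conditions become
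\[
n\le a_q(k,\delta),\qquad n-k\ge(q-1)\sum_{j=1}^k\bigl(n-a_q(j,\delta)\bigr)_+.
\]
The numbers $n-a_q(j,\delta)$ are nonincreasing in $j$, and the first is nonnegative. The second condition therefore says that $n-k\ge(q-1)\sum_{j=1}^h(n-a_q(j,\delta))$ for all $1\le h\le k$. For $(q-1)h=1$, this is the hypothesis $\delta\ge k$. In the other cases, we solve for $n$.
\end{proof}

\begin{remark}
Take $q=2$, $k=40$ and $\delta=64$. For $r=1$, we have $a_2(40,64)=127$. The choice $h=3$ gives $n\le116$, with equality for the direct sum of four copies of $S_4$ and eight copies of $S_3$. For $r=2$, we have $a_2^{(2)}(40,64)=82$. If $t=10$, then \eqref{eq:old} requires $y\ge6$, and the right-hand side of \eqref{eq:new-rewritten} is at least $20+y>24$. Hence $n\le73$, with equality for the direct sum of three copies of $S_4$ and $28$ copies of $S_1$.
\end{remark}

We can also say exactly when \eqref{eq:antigriesmer} is attained. For an integer $\delta\ge0$, write
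\[
\delta=z+qv_r\sum_{i\ge0}\varepsilon_iq^i,\qquad0\le z<qv_r,\quad0\le\varepsilon_i<q,
\]
and put
\[
\sigma_q^{(r)}(\delta)=z+\sum_{i\ge0}(r+1+i)\varepsilon_i.
\]
For fixed $q$ and $r$, we have $\sigma_q^{(r)}(\delta)=O(\log^2\delta)$ as $\delta\to\infty$.

\begin{corollary}\label{cor:attained}
Let $1\le r<k$ and $\delta\ge1$. An $r$-th generalized antiGriesmer code of dimension $k$ with $\delta_r=\delta$ exists if and only if $k\le\sigma_q^{(r)}(\delta)$.
\end{corollary}

\begin{proof}
Let $n=a_q^{(r)}(k,\delta)$ and $y=\sum_i\varepsilon_iq^i$. Then $t=a_q(k-r,y)$ by \eqref{eq:a-split}, so $y\le t$ and $y$ is the only solution of \eqref{eq:old}. Put $\eta_i=\varepsilon_i$ for $i<k-r-1$ and $\eta_{k-r-1}=\lfloor y/q^{k-r-1}\rfloor$. The sequence \eqref{eq:extremal} satisfies (A1), and $y_{r+i}^*=\lfloor y/q^i\rfloor$ for $0\le i<k-r$. By \eqref{eq:differences}, its associated numbers $f_u$ are
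\[
f_1=z,\qquad f_u=0\quad(2\le u\le r),\qquad f_{r+1+i}=\eta_i\quad(0\le i<k-r).
\]
Lemma~\ref{lem:arithmetic} shows that \eqref{eq:new} is equivalent to $k\le z+\sum_{i=0}^{k-r-1}(r+1+i)\eta_i$. If $y<q^{k-r-1}$, then the right-hand side equals $\sigma_q^{(r)}(\delta)$. Otherwise, $\eta_{k-r-1}\ge1$ and $\varepsilon_i\ge1$ for some $i\ge k-r-1$, so both the right-hand side and $\sigma_q^{(r)}(\delta)$ are at least $k$.
\end{proof}

When the length is not too large, repeated columns are not needed.

\begin{proposition}\label{prop:projective}
Let $1\le r<k\le\delta$ and $n=A_q^{(r)}(k,\delta)$. If $n+(q-1)\binom n2<v_{k+1}$, then there is a projective $[n,k]_q$ code with $\delta_r=\delta$.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:exact} gives a direct sum $S$ of simplex codes with length $n$, dimension at least $k$, and $\delta_r(S)=\delta$. This code is projective. Consider any full-length projective $[n,\ell]_q$ code with $\ell>k$. Its $n$ points and the lines joining them cover at most $n+(q-1)\binom n2<v_\ell$ points of $\PG(\ell-1,q)$. Projection from an uncovered point therefore yields a full-length projective subcode of dimension $\ell-1$. By repeating this step, we find a full-length projective $[n,k]_q$ subcode $C$ of $S$.

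Put $\delta'=\delta_r(C)\le\delta$. Choose a coordinate in the support of an $r$-dimensional subcode of support size $\delta'$, and append $\delta-\delta'$ copies of it to $C$. The resulting code has length $n+\delta-\delta'$ and $\delta_r=\delta$. The maximality of $n$ forces $\delta'=\delta$.
\end{proof}

\section{The equality case}\label{sec:equality}

In this section, we determine the codes with equality in \eqref{eq:redundancy}. We regard the columns of a full-length code $C$ as the coordinate forms $g_j\colon b\mapsto b_j$ in the dual space $V=C^*$. The code is \textit{decomposable}, that is, equivalent to a direct sum of two nonzero codes, if and only if $V$ is the direct sum of two nonzero subspaces whose union contains every column. Also, $t_h(C)=0$ if and only if some linear map from $V$ to an $h$-dimensional space is nonzero on every column.

Let $c$ be a word of maximum weight in $C\ne0$, and scale the coordinates so that $c_j=1$ for all $j\in E=\supp(c)$. Put $R=\Res(C,c)$ and $K=\ker\pi_c$. The space $W=\langle g_l:l\notin E\rangle$ is the annihilator of $K$. We identify it with $R^*$, so that the $g_l$ with $l\notin E$ are the columns of $R$. Let $\Phi$ be the multiset of the nonzero vectors $\alpha g_l$, where $\alpha\in\F_q\setminus\{0\}$ and $l\notin E$. If $I$ is an information set of $K$, then the $g_i$ with $i\in I$ form a basis of $V$ modulo $W$. Hence we can write uniquely
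\begin{equation}\label{eq:columns}
g_j=\phi_j+\sum_{i\in I}x_{ij}g_i\qquad(j\in E),
\end{equation}
with $\phi_j\in W$ and $x_{ij}\in\F_q$. Here $\phi_j=0$ for $j\in I$, and evaluation at $c$ gives $\sum_ix_{ij}=1$.

We first describe the case of equality in the kernel estimate of Lemma~\ref{lem:kernel}.

\begin{lemma}\label{lem:structure}
With this notation, suppose that $\dim K=e(C)$.
\begin{enumerate}
\item The multiset $\{\phi_j:j\in E\setminus I\}$ equals $\Phi$.
\item Every $x_{ij}$ is $0$ or $1$. If $q>2$, then for each $j\in E$ there is exactly one $i$ with $x_{ij}=1$.
\item For each $i\in I$, the vectors $\phi_j$ with $x_{ij}=1$ are distinct and form a subspace $W_i$ of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta=\delta_1(C)$, and let $D$ be the subcode of words vanishing on $I$. By hypothesis, $|E\setminus I|=(q-1)(n-\delta)=|\Phi|$, and equality holds throughout \eqref{eq:average}. Hence $N_\alpha(b)=\wt(\pi_c(b))$ for all $b\in D$ and $\alpha\ne0$. For such $b$ and $\alpha$, the left-hand side counts the $j\in E\setminus I$ with $\phi_j(b)=\alpha$, and the right-hand side counts the $\phi\in\Phi$ with $\phi(b)=\alpha$. The two multisets have the same size, so these counts also agree for $\alpha=0$. Fix a nontrivial additive character $\psi$ of $\F_q$. Since $\pi_c(D)=R$, every additive character of $W$ has the form $\phi\mapsto\psi(\phi(b))$ with $b\in D$. The two multisets therefore have the same Fourier transform, which proves the first statement.

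The second statement is trivial for $q=2$, so let $q>2$. By the first statement, $\supp(D)$ consists of all coordinates outside $I$. Let $b\in K$ be nonzero on every coordinate of $I$. The average weight in the coset $b+D$ is
\[
|I|+\frac{q-1}{q}\bigl(n-|I|\bigr)=\frac{e(C)+(q-1)n}{q}=\delta.
\]
Thus every word of this coset has weight $\delta$. In particular, $\supp(b)=E$, and so $\sum_ix_{ij}b_i=b_j\ne0$ for all $j\in E$. The nonzero values $b_i$, $i\in I$, can be prescribed arbitrarily. Since $q>2$, a linear form with at least two nonzero coefficients vanishes at some vector without zero entries. Hence, for each $j$, at most one $x_{ij}$ is nonzero, and the statement follows from $\sum_ix_{ij}=1$.

For the third statement, put $E_i=\{j\in E:x_{ij}=1\}$, and let $W_i$ be the multiset $\{\phi_j:j\in E_i\}$. It contains $0$ exactly once, namely for $j=i$. Let $h\in E_i\setminus\{i\}$. Then $(I\setminus\{i\})\cup\{h\}$ is another information set of $K$, and using it in \eqref{eq:columns} replaces $\phi_j$ by $\phi_j-x_{ij}\phi_h$. By the first statement, the multiset $\{\phi_j:j\in E\}$ does not depend on the information set. Cancelling the terms with $j\notin E_i$, we obtain $W_i-\phi_h=W_i$. Thus $\phi_h$ has the same multiplicity in $W_i$ as $0$, and $W_i$ is an additive subgroup of $W$ without repeated elements.

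This completes the proof for $q=2$. Let $q>2$ and $\lambda\in\F_q\setminus\{0\}$. By the second statement, the word of $K$ with value $\lambda$ at $i$ and value $1$ on $I\setminus\{i\}$ equals $\lambda$ on $E_i$ and $1$ on $E\setminus E_i$. We may use this word in place of $c$ after dividing the coordinates in $E_i$ by $\lambda$. This replaces $\phi_j$ by $\lambda^{-1}\phi_j$ for $j\in E_i$, and it changes neither $\Phi$ nor the other $\phi_j$. The first statement now gives $\lambda^{-1}W_i=W_i$. Hence $W_i$ is a subspace.
\end{proof}

The classification follows by induction on the dimension.

\begin{theorem}\label{thm:equality}
A nonzero full-length $[n,k]_q$ code satisfies $n-k=(q-1)\sum_{r=1}^k(n-\delta_r)$ if and only if it is equivalent to a direct sum in which every summand is a simplex code or, when $q=2$, the $[\ell,\ell-1]_2$ even-weight code for some odd $\ell\ge5$.
\end{theorem}

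\begin{proof}
Both sides are additive on direct sums. Simplex codes satisfy the equality by \eqref{eq:v-identities}. An even-weight code of odd length has $n-k=1$, $t_1=1$ and $t_2=0$, so it satisfies the equality as well.

For the converse, we use induction on $k$. Since \eqref{eq:redundancy} holds for each summand of a direct sum, we may assume that $C$ is indecomposable. Keep the notation introduced before Lemma~\ref{lem:structure}, and put $\delta=\delta_1(C)$ and $m=\dim K$. Lemma~\ref{lem:kernel}, inequality \eqref{eq:redundancy} for $R$, and \eqref{eq:residual-t} give
\begin{align*}
n-k&=(\delta-m)+(n-\delta-\dim R)\\
&\ge(q-1)t_0(R)+(q-1)\sum_{r\ge1}t_r(R)\ge(q-1)\sum_{r\ge1}t_r(C).
\end{align*}
Equality holds at every step. Hence $m=e(C)$, the code $R$ has equality in \eqref{eq:redundancy}, and
\begin{equation}\label{eq:t-shift}
t_{r+1}(C)=t_r(R)\qquad(r\ge0).
\end{equation}
If $R=0$, then $n=k$, and so $C=S_1$. Assume that $R\ne0$.

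By induction, $R$ is a direct sum of codes from the list. In particular, $R$ is projective and $\Phi$ has no repeated elements. For $\phi\in\Phi$, put $I(\phi)=\{i\in I:\phi\in W_i\}$. By Lemma~\ref{lem:structure}, the columns of $C$ are
\begin{equation}\label{eq:column-list}
g_l\quad(l\notin E),\qquad g_i\quad(i\in I),\qquad\phi+\sum_{i\in I(\phi)}g_i\quad(\phi\in\Phi),
\end{equation}
where $|I(\phi)|$ is odd if $q=2$ and $|I(\phi)|=1$ if $q>2$. No $W_i$ is zero, for otherwise $g_i$ would occur in no other column and $C$ would be decomposable.

Let $W=W^{(1)}\oplus\cdots\oplus W^{(s)}$ correspond to the summands of $R$. Each subspace $W_i$ is contained in $\Phi\cup\{0\}$, and hence in the union of the $W^{(a)}$. It lies in a single $W^{(a)}$, because a sum of two nonzero vectors from different summands is outside this union. Thus $V$ is the direct sum of the spaces $W^{(a)}+\langle g_i:W_i\le W^{(a)}\rangle$, and each column in \eqref{eq:column-list} belongs to one of them. Since $C$ is indecomposable, $s=1$.

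Suppose that $q=2$ and that $R$ is an even-weight code of odd length at least $5$. Any three columns of $R$ are independent, so every $W_i$ has dimension one, and the sets $I(\phi)$ partition $I$. As $t_2(R)=0$, there is a linear map $\theta\colon W\to\F_2^2$ that is nonzero on $\Phi$. For each $\phi\in\Phi$, choose $z_\phi\in\F_2^2\setminus\{0,\theta(\phi)\}$, and extend $\theta$ to $V$ by $\theta(g_i)=z_\phi$ for $i\in I(\phi)$. The columns of the third kind in \eqref{eq:column-list} are mapped to $\theta(\phi)+z_\phi\ne0$. Hence $t_2(C)=0$, whereas $t_2(C)=t_1(R)=1$ by \eqref{eq:t-shift}. This case is therefore impossible.

It follows that $R=S_u$ for some $u\ge1$, so $\dim W=u$ and $\Phi=W\setminus\{0\}$. By \eqref{eq:t-shift}, we have $t_u(C)=t_{u-1}(R)=1$. Given nonzero vectors $z_i\in W$ for $i\in I$, consider the linear map $V\to W$ that fixes $W$ pointwise and sends $g_i$ to $-z_i$. It must vanish on some column, and so
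\begin{equation}\label{eq:fixed}
\phi=\sum_{i\in I(\phi)}z_i\quad\text{for some }\phi\in W\setminus\{0\}.
\end{equation}
Suppose that $W_h\ne W$ for some $h\in I$. Choose $z\in W_h\setminus\{0\}$ and $z'\in W\setminus W_h$, and put $z_h=z'$ and $z_i=z$ for $i\ne h$. The sum in \eqref{eq:fixed} equals $z'$ if $\phi\in W_h$, and it equals $z$ if $\phi\notin W_h$. It is never equal to $\phi$, a contradiction. Hence $W_i=W$ for all $i$, and $I(\phi)=I$ for all $\phi$.

If $m=1$, then \eqref{eq:column-list} represents each point of $\PG(V)$ once, and $C$ is equivalent to $S_{u+1}$. Otherwise, $q=2$ and $m\ge3$ is odd. If $u\ge2$, we can choose three of the $z_i$ with sum zero and take the remaining ones equal to each other. Then $\sum_{i\in I}z_i=0$, contrary to \eqref{eq:fixed}. So $u=1$, and the $m+2$ columns span a space of dimension $m+1$ and have sum zero. Thus $C$ is the even-weight code of odd length $m+2\ge5$.
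\end{proof}

\begin{remark}
If $\delta_1=k$, then $n-\delta_1=n-k$. For $q>2$, inequality \eqref{eq:redundancy} then forces $n=k$. For $q=2$, it forces equality and $t_2=0$, so the summands in Theorem~\ref{thm:equality} are copies of $S_1$ and even-weight codes of odd length, including $S_2$. In this way we recover the classification mentioned in Section~\ref{sec:introduction}.
\end{remark}

\section{The complement argument}\label{sec:complement}

Finally, we turn to minimum support weights. Let $C$ be a full-length $[n,k]_q$ code, and let $\lambda$ be an integer that is at least the largest multiplicity in $\mathcal{M}_C$. The \textit{complement} $\mathcal{M}_C^{[\lambda]}$ assigns the multiplicity $\lambda-\mathcal{M}_C(P)$ to each point $P$ of $\PG(k-1,q)$; see \cite[Section~2]{KLR2026} and \cite[Section~4]{Deng2026}. Its \textit{rank} is the dimension of the subspace of $\F_q^k$ spanned by its points of positive multiplicity. We need the identity
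\begin{equation}\label{eq:complement}
a_q^{(r)}\bigl(k,\lambda q^{k-r}v_r-x\bigr)=\lambda v_k-g_q^{(r)}(k,x)\qquad(0\le x\le\lambda q^{k-r}v_r)
\end{equation}
of \cite[Lemma~4.2]{Deng2026}. The argument below is that of \cite[Theorem~4.3]{Deng2026}, with the sharp bound in place of \eqref{eq:antigriesmer}.

\begin{theorem}\label{thm:griesmer}
Let $C$ and $\lambda$ be as above, and let $1\le r<k$. Let $k'$ be the rank of $\mathcal{M}_C^{[\lambda]}$, and put $\delta=\lambda q^{k-r}v_r-d_r(C)$.
\begin{enumerate}
\item If $k'>r$, then $\delta\ge k'$ and
\[
n\ge\lambda v_k-A_q^{(r)}(k',\delta)\ge g_q^{(r)}(k,d_r(C)).
\]
\item If $C$ is an $r$-th generalized Griesmer code, then $k'\le\sigma_q^{(r)}(\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Evaluating the linear forms on $\F_q^k$ at representatives of the points of the complement gives a full-length $[n',k']_q$ code $C'$ with $n'=\lambda v_k-n$. The number $n'-t_r(C')$ is the largest total multiplicity of the complement outside a subspace of codimension $r$ in $\PG(k-1,q)$. There are $q^{k-r}v_r$ points outside such a subspace, and their total multiplicity in $\mathcal{M}_C$ has minimum $d_r(C)$. Hence $n'-t_r(C')=\delta$. In particular, $\delta\ge0$.

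If $k'>r$, then $\delta_r(C')=\delta$. By Theorem~\ref{thm:exact}, we have $\delta\ge k'$ and
\begin{equation}\label{eq:complement-chain}
n'\le A_q^{(r)}(k',\delta)\le a_q^{(r)}(k',\delta)\le a_q^{(r)}(k,\delta).
\end{equation}
Together with \eqref{eq:complement}, this proves the first statement.

Now let $C$ be an $r$-th generalized Griesmer code. Then $n'=a_q^{(r)}(k,\delta)$ by \eqref{eq:complement}. If $k'>r$, equality holds throughout \eqref{eq:complement-chain}, so $C'$ is an $r$-th generalized antiGriesmer code and Corollary~\ref{cor:attained} applies. If $k'\le r$, then $t_r(C')=0$ and $\delta=n'=a_q^{(r)}(k,\delta)$. This forces $\delta<qv_r$, and therefore $k'\le n'=\delta=\sigma_q^{(r)}(\delta)$.
\end{proof}

\end{document}
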